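# A Twist Worth Having: Direct Inference for Orthogonal Additive Gaussian Processes on High-Dimensional Coset Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process regression (GPR) with an orthogonal additive kernel of fixed order $\alpha$ in $D$ dimensions. Training points are chosen from a product grid with a fixed prime number of nodes per dimension, on which the model has $P=\Theta(D^\alpha)$ degrees of freedom. We show that a union of a constant number of random cosets, with $N\ge C_0P$ points, can be both fast and statistically near-optimal. After $O(N\log N)$ preprocessing, the exact marginal likelihood and its full gradient cost $O(P)$ operations, for all hyperparameters and all positive noise levels. No iteration or stochastic estimate is used. In expectation over the design, the posterior variance at every point is at most $1+O(P/N)$ times that of the complete grid observed with the same total precision. Its grid average is within a constant factor of the best possible for $N$ grid points. For a normalized nondegenerate kernel at unit noise, a small fixed average variance takes $O(D^\alpha)$ observations, whereas cut-based grids need $\Omega(D^{2\alpha})$. The results are asymptotic in $D$, and the constants are large.

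## 1 INTRODUCTION

Højlund, Lykke-Møller, Moss and Christiansen [1] recently made numerically exact GPR feasible for millions of points in hundreds of dimensions. Their method, CUTS-GPR, pairs an additive kernel of order $\alpha$ with a *cut grid*, whose points differ from a reference point in at most $\alpha$ coordinates. The kernel matrix can then be applied to a vector in linear time.

Two questions remain. The first is computational. CUTS-GPR relies on conjugate gradients and stochastic trace estimates. Its measured total cost grows like $N^{1.37}$, and each predictive variance needs a separate solve. The second is statistical. A cut grid occupies a tiny part of the domain, and the high-dimensional test sets in [1] also lie on the cuts. If the user is free to choose the training points, must fast exact inference be paid for with poor predictions elsewhere?

We show that it need not. Fix $\alpha$ and a prime number $n$ of nodes per dimension, assume centered base kernels, and let $D$ be large. Write $P$ for the size of the cut grid. Our contributions are as follows.

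(i) We consider *coset grids*, which are unions of $8\alpha^2+1$ random regular fractions of the complete grid. At a sufficiently large constant oversampling $N/P$, the posterior splits into independent blocks whose sizes have bounded moments.

(ii) This gives a direct algorithm. After $O(N\log N)$ preprocessing, $O(P)$ operations suffice for the marginal log-likelihood (MLL), its gradient, and all predictive variances on a cut-based test grid of fixed resolution.

(iii) The expected posterior variance is at most $1+O(P/N)$ times that of the complete grid observed with the same total precision. Averaged over the complete grid, it is optimal up to a constant.

(iv) Cut grids can be worse by a factor of order $D^\alpha$, however their points are replicated.

Statements (i)–(iii) extend to every hierarchical family of interactions of order at most $\alpha$, with oversampling of order $(\log P)^\alpha$.

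### 1.1 Related Work

Kronecker methods give direct GPR on complete grids [2]. Ishida, Panero and Bergsma [3] extended them to centered additive kernels (see also [4, 5]). Their block diagonalization is our starting point, but it uses $n^D$ points. Sparse grids allow direct inference for noiseless separable kernels [6]. Lattices allow it for periodic stationary kernels [7], and alias structure has long been used in the Bayesian analysis of two-level fractions [8]. Our base kernels need not be periodic or stationary.

An orthogonal array of strength $2\alpha$ would remove aliasing entirely. For $n=2$, and for $\alpha=1$, such arrays exist with $O(D^\alpha)$ runs [9]. In those cases, designs with our guarantees for the full order-$\alpha$ model are classical. For general $n$ and $\alpha$, including the values $n=7$, $\alpha=3$ of [1], the published constructions known to us need a higher power of $D$; see [10]. We therefore accept aliasing and control its connected components.

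Unions of subgroups are established sampling sets. Kämmerer [11] reconstructs trigonometric polynomials from $O(P\log P)$ points on several rank-1 lattices. Bartel et al. [12] reach $O(P)$ points by subsampling. Sparse Hadamard transforms use a few subspaces when the spectrum has random support [13]. These works recover coefficients, and do not compute determinants or posterior covariances.

Our component bound is in the spirit of tree-graph estimates in percolation [14]. Related questions arise for tabulation hashing [15, 16], where the induction on a fixed coordinate used in Appendix B has a precedent.

## 2 BACKGROUND

### 2.1 Gaussian Process Regression

Let $\mathbf y\in\mathbb R^N$ be observed with noise variance $\sigma^2>0$. Let $\mathbf K$ be the kernel matrix and $\mathbf C=\mathbf K+\sigma^2\mathbf I$. The MLL, predictive mean and predictive variance are

$$\mathcal L=-\tfrac12\big(\mathbf y^{\mathsf T}\mathbf C^{-1}\mathbf y+\log|\mathbf C|+N\log2\pi\big),$$

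$$\mu(x)=\mathbf k_x^{\mathsf T}\mathbf C^{-1}\mathbf y,\qquad \Sigma(x)=k(x,x)-\mathbf k_x^{\mathsf T}\mathbf C^{-1}\mathbf k_x,$$

where $\mathbf k_x$ holds the covariances between $x$ and the training points.

### 2.2 Additive Kernels and Cut Grids

Throughout, $n$ is prime and $\alpha\ge1$. Unless stated otherwise, $c$, $C$ and implied constants are positive and depend only on $n$ and $\alpha$.

Each dimension, or *mode*, has nodes $t^{(m)}_0,\dots,t^{(m)}_{n-1}$, which need not be equally spaced. We identify the complete grid with $\mathbb F^D$, where $\mathbb F=\mathbb Z/n\mathbb Z$.

As in [1], a set of modes is a *mode combination* (MC), and a family of MCs is a *mode combination range* (MCR). Our MCR $\mathcal M$ is closed under taking subsets, contains all singletons, and has members of size at most $\alpha$. It is *simple* if it contains all sets of size at most $\alpha$. The kernel is

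$$k=\sum_{S\in\mathcal M}k_S,\qquad k_S(x,x')=\sigma_S^2\prod_{m\in S}k^{(m)}(x_m,x'_m).\tag{1}$$

The base kernels are positive semidefinite and have $O(1)$ hyperparameters each. They are *centered*, meaning that $\sum_a k^{(m)}(t^{(m)}_a,\cdot)=0$.

The cut grid consists of the grid points whose set of modes displaced from a reference point belongs to $\mathcal M$. Its size is

$$P=|\Lambda|,\qquad \Lambda=\{w\in\mathbb F^D:\operatorname{supp}w\in\mathcal M\}.$$

We call the elements of $\Lambda$ *frequencies*. The *weight* of a vector is the size of its support. On $u\ge1$ modes there are at most $(nu)^a$ vectors of weight at most $a$. Hence $D\le P\le(nD)^\alpha$. For a simple MCR we also have $P\ge(D/\alpha)^\alpha$.

### 2.3 Fourier Coordinates

Put $\chi_w(x)=e^{2\pi i\,w\cdot x/n}$. For a multiset $\mathcal X$ of $N$ grid points, define

$$\mathbf\Phi=(\chi_w(x))_{x\in\mathcal X,\,w\in\Lambda},\qquad \mathbf G=\mathbf\Phi^*\mathbf\Phi/N,\qquad \boldsymbol\eta=\mathbf\Phi^*\mathbf y/N,\qquad\tau=\sigma^2/N.$$

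Centering removes the zero frequency from each base kernel. On its nodes, $k^{(m)}$ is thus represented in the character basis by a positive semidefinite matrix $\boldsymbol\kappa^{(m)}$ of order $n-1$. Grouping frequencies by their support gives

$$\mathbf K=\mathbf\Phi\mathbf\Omega\mathbf\Phi^*,\qquad \mathbf\Omega=\bigoplus_{S\in\mathcal M}\mathbf\Omega_S,\qquad\mathbf\Omega_S=\sigma_S^2\bigotimes_{m\in S}\boldsymbol\kappa^{(m)}.$$

Likewise, $\mathbf k_x=\mathbf\Phi\mathbf g(x)$ for every $x\in\mathbb R^D$. The block $\mathbf g_S(x)$ holds the Fourier coefficients of $k_S(\cdot,x)$ and depends only on the coordinates of $x$ in $S$.

**Lemma 2.1.** *Let $\mathbf H=\mathbf G\mathbf\Omega+\tau\mathbf I$, $\boldsymbol\beta=\mathbf H^{-1}\boldsymbol\eta$ and $\mathbf Q=\mathbf H^{-1}\mathbf G$. Then*

$$\mathbf C^{-1}\mathbf y=\sigma^{-2}(\mathbf y-\mathbf\Phi\mathbf\Omega\boldsymbol\beta),\qquad\log|\mathbf C|=N\log\sigma^2+\log|\mathbf H/\tau|,\tag{2}$$

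$$\mu(x)=\mathbf g(x)^*\boldsymbol\beta,\qquad\Sigma(x)=k(x,x)-\mathbf g(x)^*\mathbf Q\,\mathbf g(x).\tag{3}$$

*The derivatives with respect to a kernel hyperparameter $\vartheta$ and the noise are given by*

$$2\frac{\partial\mathcal L}{\partial\vartheta}=\operatorname{tr}\Big[(\boldsymbol\beta\boldsymbol\beta^*-\mathbf Q)\frac{\partial\mathbf\Omega}{\partial\vartheta}\Big],\qquad 2\sigma^2\frac{\partial\mathcal L}{\partial\sigma^2}=\mathbf y^{\mathsf T}\mathbf C^{-1}\mathbf y-N-\operatorname{tr}\big[(\boldsymbol\beta\boldsymbol\beta^*-\mathbf Q)\mathbf\Omega\big].\tag{4}$$

*Proof.* The eigenvalues of $\mathbf G\mathbf\Omega$ are nonnegative, so $\mathbf H$ is invertible. From $\mathbf\Phi^*\mathbf C=N\mathbf H\mathbf\Phi^*$ we obtain $\boldsymbol\beta=\mathbf\Phi^*\mathbf C^{-1}\mathbf y$ and $\mathbf Q=\mathbf\Phi^*\mathbf C^{-1}\mathbf\Phi$. The claims now follow from Sylvester's determinant identity, the identity $\sigma^2\mathbf C^{-1}=\mathbf I-\mathbf K\mathbf C^{-1}$, and

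$$2\,d\mathcal L=\operatorname{tr}\big[(\mathbf C^{-1}\mathbf y\mathbf y^{\mathsf T}\mathbf C^{-1}-\mathbf C^{-1})\,d\mathbf C\big].\qquad\square$$

The *risk* $\mathcal R(\mathcal X)$ is the average of $\Sigma(x)$ over the complete grid. By orthogonality of characters,

$$\mathcal R(\mathcal X)=\operatorname{tr}(\mathbf\Omega-\mathbf\Omega\mathbf Q\mathbf\Omega)=\tau\operatorname{tr}(\mathbf\Omega\mathbf H^{-1}).\tag{5}$$

Our benchmark is the complete grid observed with noise variance $\sigma^2n^D/N$, which has the same total precision as $N$ observations. It has $\mathbf G=\mathbf I$ and the same $\tau$. Denote its variance by $\Sigma_\circ(x)$ and its risk by $\mathcal R_\circ$. By (5), $\mathcal R_\circ\le\sigma^2P/N$.

## 3 COSET GRIDS

**Definition 3.1.** Let $s=8\alpha^2+1$. Draw independent uniform matrices $A_1,\dots,A_s\in\mathbb F^{r\times D}$, and take any shifts $b_1,\dots,b_s\in\mathbb F^D$. The *coset grid* is the multiset

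$$\mathcal X=\{A_j^{\mathsf T}z+b_j:\ z\in\mathbb F^r,\ 1\le j\le s\}.$$

It has $N=sN_0$ points, where $N_0=n^r$.

Summing characters over each coset gives

$$G_{ww'}=\frac1s\sum_{j=1}^s\chi_{w'-w}(b_j)\,\mathbf 1[A_jw=A_jw'].\tag{6}$$

Thus $\mathbf G$ couples frequencies with a common image under some $A_j$, while $\mathbf\Omega$ couples frequencies with a common support. The following graph records both effects.

**Definition 3.2.** The *aliasing graph* has vertex set $\mathcal M$. Whenever distinct $w,w'\in\Lambda$ satisfy $A_jw=A_jw'$ for some $j$, it has an edge, possibly a loop, between their supports. An MC is *clean* if no edge meets it. We write $v(S)$ for the number of modes occurring in the component of $S$.

The matrices $\mathbf G$, $\mathbf\Omega$, $\mathbf H$ and $\mathbf Q$ are block diagonal over the components. The block containing $S$ has order at most $C(1+v(S))^\alpha$.

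For a sufficiently large constant $C_0=C_0(n,\alpha)$, we assume

$$N\ge C_0P\ \text{ if $\mathcal M$ is simple},\qquad N\ge C_0P(\log P)^\alpha\ \text{ otherwise}.\tag{7}$$

**Proposition 3.3 (Small components).** *Under (7), there are $\gamma=\gamma(n,\alpha)>0$ and an event $\mathcal E_1$ of probability $1-O(1/D)$ such that, for all $S\in\mathcal M$ and $u\ge0$,*

$$\Pr\big(\mathcal E_1,\ S\text{ is not clean},\ v(S)\ge u\big)\le C\,\frac PN\,e^{-u^\gamma}.$$

With independent edges this would be an estimate for a subcritical random graph. Here, however, each $A_j$ has only $D$ random columns, and linear combinations of existing collisions create further collisions at no cost in probability. Appendix A controls these dependencies.

**Proposition 3.4 (Conditioning).** *Suppose $N_0\ge D$ and $L\le(\log D)^{O(1)}$. There is an event $\mathcal E_2$ of probability $1-o(1)$ on which the following holds for all shifts. For every component with $v\le L$ modes, the corresponding block of $\mathbf G$ has smallest eigenvalue at least $1/\rho(v)$, where*

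$$\rho(v)=\exp\big(C\log^{\alpha+1}(v+2)\big).$$

The proof is in Appendix B. Both events depend only on the matrices $A_j$.

## 4 COMBINING COSET GRIDS AND ADDITIVE KERNELS

We count arithmetic operations, logarithms, table accesses, and evaluations of base kernels and their derivatives at unit cost.

**Theorem 4.1.** *Let $n$ be prime, let $D\ge D_0(n,\alpha)$, and assume (7). There is an event $\mathcal G$ of probability at least $9/10$, depending only on the matrices $A_j$, on which (i)–(iii) hold simultaneously for all shifts, all centered kernels (1), all $\sigma^2>0$ and all data.*

*(i) After $O(N\log N)$ operations that do not involve the hyperparameters, the exact MLL and its full gradient cost $O(P)$ operations. The vector $\mathbf C^{-1}\mathbf y$ costs $O(N\log N)$.*

*(ii) The exact mean and variance at any point of $\mathbb R^D$ then cost $O(P)$. At all points of a cut grid with MCR $\mathcal M$ and $n_*$ arbitrary nodes per mode, they cost $O(n_*^\alpha P)$ in total.*

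*(iii) The risk satisfies*

$$\mathcal R(\mathcal X)\le\mathcal R_\circ+C\sigma^2\frac{P^2}{N^2}\le\Big(1+C\frac PN\Big)\frac{\sigma^2P}{N}.$$

*Moreover, for each fixed kernel, noise level and $x\in\mathbb R^D$,*

$$\mathbb E\big[\Sigma(x)\mid\mathcal G\big]\le\Big(1+C\frac PN\Big)\Sigma_\circ(x).\tag{8}$$

*Proof.* Take $L=(3\log P)^{1/\gamma}$. Let $\mathcal E$ be the event that $\mathcal E_1$ and $\mathcal E_2$ hold and that $v(S)\le L$ for all $S$. Since $|\mathcal M|\le P$, Proposition 3.3 and a union bound give $\Pr(\mathcal E)=1-o(1)$.

Set $\rho_S=1$ if $S$ is clean, and $\rho_S=\rho(v(S))$ otherwise. A clean MC has an identity block in $\mathbf G$. On $\mathcal E$, the matrix $\mathbf G$ is therefore invertible, with

$$\mathbf G^{-1}\preceq\bigoplus_S\rho_S\mathbf I.\tag{9}$$

The series $\sum_u\rho(u)e^{-u^\gamma}$ and $\sum_u(1+u)^{3\alpha}e^{-u^\gamma}$ converge. Proposition 3.3 thus gives

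$$\mathbb E[(1+v(S))^{3\alpha};\mathcal E]\le C,\qquad\mathbb E[\rho_S-1;\mathcal E]\le CP/N.\tag{10}$$

By Markov's inequality, there is an event $\mathcal G\subseteq\mathcal E$ of probability at least $9/10$ on which

$$\sum_S(1+v(S))^{3\alpha}\le CP,\qquad\sum_S(\rho_S-1)\le CP^2/N.\tag{11}$$

Section 5 derives (i) and (ii) from the first bound in (11).

For the statistical claims, define for $u>0$

$$\varphi_S(u,x)=k_S(x,x)-\mathbf g_S(x)^*(\mathbf\Omega_S+u\mathbf I)^{-1}\mathbf g_S(x).$$

This is a complete-grid posterior variance for the kernel $k_S$, so it is nonnegative. It is also concave in $u$. Hence $\varphi_S(\rho u,x)\le\rho\,\varphi_S(u,x)$ for $\rho\ge1$.

Since $\mathbf Q=(\mathbf\Omega+\tau\mathbf G^{-1})^{-1}$, equations (3) and (9) yield

$$\Sigma(x)\le\sum_S\varphi_S(\rho_S\tau,x)\le\Sigma_\circ(x)+\sum_S(\rho_S-1)\varphi_S(\tau,x),\tag{12}$$

where we used $\Sigma_\circ(x)=\sum_S\varphi_S(\tau,x)$. Taking conditional expectations and applying (10) proves (8).

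The grid average of $\varphi_S(\tau,\cdot)$ is $\tau\operatorname{tr}[\mathbf\Omega_S(\mathbf\Omega_S+\tau\mathbf I)^{-1}]\le n^\alpha\tau$. Averaging (12) and applying (11) proves (iii). $\square$

## 5 LOW-SCALING IMPLEMENTATION

### 5.1 The Likelihood and Its Gradient

The design is stored through the $A_j$ and $b_j$. Computing all images $A_jw$, grouping equal images and finding the components takes $O(N\log N)$ operations. The blocks of $\mathbf G$ follow from (6). For the data, observe that

$$\eta_w=\frac1N\sum_j\overline{\chi_w(b_j)}\sum_{z\in\mathbb F^r}y_{j,z}\,e^{-2\pi i\,(A_jw)\cdot z/n}.$$

Thus $s$ fast Fourier transforms on $\mathbb F^r$ give $\boldsymbol\eta$. The adjoint procedure applies $\mathbf\Phi$ at the same cost. We also store $\|\mathbf y\|^2$.

Given hyperparameters, we form $\mathbf\Omega$ and apply dense elimination to each block of $\mathbf H$. By (11), the cubes of the block orders sum to $O(P)$. This gives $\boldsymbol\beta$, $\mathbf Q$ and $\log|\mathbf H/\tau|$. Equation (2) then gives the MLL, because

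$$\mathbf y^{\mathsf T}\mathbf C^{-1}\mathbf y=\sigma^{-2}\big(\|\mathbf y\|^2-N\boldsymbol\eta^*\mathbf\Omega\boldsymbol\beta\big).$$

Each $\mathbf\Omega_S$ has bounded order and depends on $O(1)$ hyperparameters. One pass over $\mathcal M$ therefore evaluates all the derivatives in (4). This proves Theorem 4.1(i).

### 5.2 Predictions

By (3), both $\mu$ and $\Sigma$ are sums of one term per component. Such a term $h$ depends only on the set $V$ of modes in its component. It can be evaluated in $O((1+|V|)^{2\alpha})$ operations, so a single test point costs $O(P)$.

For a cut-based test grid, let $x[T]$ agree with $x$ on $T$ and with the reference point elsewhere. For each $T\in\mathcal M$ with $T\subseteq V$, tabulate

$$h_T(x_T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}h(x[T']),$$

and add the result to a global table for $T$. This costs $O(n_*^\alpha(1+|V|)^{3\alpha})$ per component. By Möbius inversion, the value at a point displaced along $S$ is the sum of the $2^{|S|}$ table entries indexed by $T\subseteq S$. Together with (11), this proves Theorem 4.1(ii).

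## 6 COMPARISON WITH OTHER DESIGNS

### 6.1 Lower Bounds

**Theorem 6.1.** *Let $\mathcal Y$ be any multiset of $N$ points of the complete grid, and let $\lambda$ be the smallest eigenvalue of $\mathbf\Omega$.*

*(i) We always have $\mathcal R(\mathcal Y)\ge(n-1)^{-\alpha}\mathcal R_\circ$.*

*(ii) If $\lambda>0$, then $\mathcal R(\mathcal Y)\ge P/(\lambda^{-1}+N/\sigma^2)$.*

*(iii) If $\lambda>0$, $\mathcal M$ is simple, $D\ge\alpha$, and $\mathcal Y$ lies in a cut grid of order $\alpha$, then*

$$\mathcal R(\mathcal Y)\ge\frac{cP}{\lambda^{-1}+N/(\sigma^2P)}.$$

The proof is in Appendix C. By (8) and part (i), the expected risk of a coset grid, given $\mathcal G$, is optimal up to a constant for every kernel and noise level. By part (ii), the ratio to the optimum tends to $1$ when $P/N\to0$ and $\sigma^2/(N\lambda)\to0$. In part (iii), the sample size is effectively divided by $P$.

**Corollary 6.2.** *Let $\mathcal M$ be simple, $\sigma=1$ and $\sigma_S^2=\binom D{|S|}^{-1}$. Suppose the eigenvalues of all $\boldsymbol\kappa^{(m)}$ lie in a fixed compact subinterval of $(0,\infty)$. For large $D$ and sufficiently small $\varepsilon$, some coset grid with $O(D^\alpha/\varepsilon)$ points has risk at most $\varepsilon$. Any design supported on a cut grid of order $\alpha$ needs $\Omega(D^{2\alpha}/\varepsilon)$ points to do so. The constants may also depend on the interval.*

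*Proof.* The upper bound follows from Theorem 4.1(iii), since consecutive admissible values of $N$ differ by a factor $n$. For the lower bound, note that $\lambda^{-1}\le CP$. Theorem 6.1(iii) then forces $N/P\ge cP/\varepsilon-CP$. $\square$

### 6.2 Functions Outside the Model

A potential energy surface is only approximately of low order. With random shifts, the omitted interactions act much like noise. Below, function norms are root mean squares over the complete grid.

**Corollary 6.3.** *In Theorem 4.1, draw the shifts independently and uniformly. Let $f$ be any real function on the complete grid, observed with independent centered noise of variance $\sigma^2\ge0$. Let $f_{\mathcal M}$ be its orthogonal projection onto the span of the $\chi_w$, $w\in\Lambda$. The least-squares fit $\hat f$, with coefficients $\mathbf G^{-1}\boldsymbol\eta$, satisfies*

$$\mathbb E\big[\|\hat f-f_{\mathcal M}\|^2\mid\mathcal G\big]\le D^{o(1)}\,\frac PN\big(\|f-f_{\mathcal M}\|^2+\sigma^2\big).$$

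*Proof.* Let $\mathbf e$ be $\mathbf y$ minus the values of $f_{\mathcal M}$ on $\mathcal X$. The coefficient error is $\mathbf G^{-1}\mathbf\Phi^*\mathbf e/N$. Before conditioning, the design points are uniform and pairwise independent. Each entry of $\mathbf\Phi^*\mathbf e/N$ therefore has mean zero and second moment $(\|f-f_{\mathcal M}\|^2+\sigma^2)/N$. On $\mathcal G$ we have $\|\mathbf G^{-1}\|\le\rho(L)=D^{o(1)}$, and conditioning costs a factor of at most $10/9$. $\square$

## 7 CONCLUSIONS, LIMITATIONS AND EXTENSIONS

For orthogonal additive kernels of fixed order, on grids of fixed resolution, one design offers near-linear direct inference and near-optimal risk together. For a simple MCR, it needs only a constant multiple of the number of points in the cut grid.

The value of $C_0$ obtained from the proof is far too large to certify designs at the scale of [1], and we report no experiments. However, the algorithm is exact for every coset grid. Its block sizes and the spectrum of $\mathbf G$ can be inspected before collecting data, so smaller values of $s$ and $N$ can be tried safely.

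Coset grids displace most coordinates at once, and our risk weights the complete grid uniformly. The comparison in Section 6 does not apply when only predictions on the cuts matter.

Primality of $n$ is a mild restriction. Theorem 4.1 does not require distinct nodes, so any 1D grid can be padded by repetition, with centering and risk counting multiplicities. We have not treated growing $n$ or $\alpha$, uncentered kernels, or scattered data.

## References

[1] M. G. Højlund, A. S. Lykke-Møller, H. Moss and O. Christiansen. Don't get your Kroneckers in a twist: Gaussian processes on high-dimensional incomplete grids. arXiv:2605.08036 (2026).

[2] Y. Saatçi. *Scalable Inference for Structured Gaussian Process Models*. PhD thesis, University of Cambridge (2011).

[3] S. Ishida, F. Panero and W. Bergsma. Hierarchical additive interaction modelling with Gaussian process prior and its efficient implementation for multidimensional grid data. arXiv:2305.07073.

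[4] D. Duvenaud, H. Nickisch and C. E. Rasmussen. Additive Gaussian processes. NeurIPS (2011).

[5] X. Lu, A. Boukouvalas and J. Hensman. Additive Gaussian processes revisited. ICML (2022).

[6] M. Plumlee. Fast prediction of deterministic functions using sparse grid experimental designs. arXiv:1402.6350 (2014).

[7] R. Jagadeeswaran and F. J. Hickernell. Fast automatic Bayesian cubature using lattice sampling. *Stat. Comput.* 29 (2019).

[8] M. K. Kerr. Bayesian optimal fractional factorials. *Statist. Sinica* 11 (2001).

[9] A. S. Hedayat, N. J. A. Sloane and J. Stufken. *Orthogonal Arrays*. Springer (1999).

[10] S. Yekhanin and I. Dumer. Long nonbinary codes exceeding the Gilbert–Varshamov bound for any fixed distance. *IEEE Trans. Inf. Theory* 50 (2004).

[11] L. Kämmerer. Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform. arXiv:1703.07230.

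[12] F. Bartel, L. Kämmerer, D. Potts and T. Ullrich. On the reconstruction of functions from values at subsampled quadrature points. arXiv:2208.13597.

[13] R. Scheibler, S. Haghighatshoar and M. Vetterli. A fast Hadamard transform for signals with sublinear sparsity in the transform domain. *IEEE Trans. Inf. Theory* 61 (2015).

[14] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36 (1984).

[15] M. Thorup. Simple tabulation, fast expanders, double tabulation, and high independence. FOCS (2013).

[16] S. Dahlgaard, M. B. T. Knudsen, E. Rotenberg and M. Thorup. The power of two choices with simple tabulation. SODA (2016).

## A Components of the aliasing graph

This appendix proves Proposition 3.3. Until Section A.5, the MCR is simple.

### A.1 Relations and cells

A *relation* is a pair $(j,d)$ with $1\le j\le s$ and $0\ne d\in\mathbb F^D$. It *holds* if $A_jd=0$. A list of relations is *independent* if, for each label $j$, the vectors with that label are linearly independent. Any $t$ independent relations hold simultaneously with probability $N_0^{-t}$.

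A *system* is a tuple $W=(W_1,\dots,W_s)$ of subspaces of $\mathbb F^D$. A *$W$-edge* joins the supports of distinct frequencies $w,w'$ with $w'-w\in W_j$ for some $j$. For an MC $T$ of size $\alpha$, the *cell* $\operatorname{cell}(T,W)$ consists of the MCs reachable from $T$ by a path of $W$-edges all of whose vertices meet $T$.

Call a sequence of $\alpha+1$ relations *dense* if, for some set $T$ of $\alpha$ modes, each relation has between $1$ and $\alpha-1$ support modes outside $T$ and the earlier supports. Such a sequence is independent and involves at most $\alpha^2+\alpha-1$ modes. Let $\mathcal E_1$ be the event that no dense sequence holds. Then

$$\Pr(\mathcal E_1^c)\le CD^{\alpha^2+\alpha-1}N_0^{-\alpha-1}=O(1/D).$$

**Lemma A.1.** *On $\mathcal E_1$, if $W_j\subseteq\ker A_j$ for all $j$, then every cell covers at most $\alpha^2$ modes.*

*Proof.* List the cell starting from $T$, so that each later member is adjacent to an earlier one. Every member meets $T$, so each later member introduces at most $\alpha-1$ modes. These new modes lie in the support of the relation on its connecting edge. If $\alpha+1$ later members introduced modes, their relations would form a dense sequence. The total is therefore at most $\alpha+\alpha(\alpha-1)$. $\square$

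Put $B=(n\alpha^2)^\alpha$ and $\theta=sBP/N_0$. We choose $C_0$ so that $3\theta\le e^{-2}$.

### A.2 Records

Fix $S\in\mathcal M$. A *record* is a sequence of steps $(j_i,w_i,w_i')$, $1\le i\le t$, with $w_i,w_i'\in\Lambda$. Write

$$T_i=\operatorname{supp}w'_i,\qquad U_0=S,\qquad U_i=U_{i-1}\cup T_i.$$

We require that $\operatorname{supp}w_i\subseteq U_{i-1}$ and that the relations $(j_i,w_i'-w_i)$ are independent. The record *holds* if these relations hold. Let $W^i$ be the system spanned by the first $i$ relations. Its vectors are supported in $U_i$.

Step $i$ is *fresh* if $|T_i\setminus U_{i-1}|=\alpha$, and *stale* otherwise. It is *tied* if all of the following are true:

- $i\ge2$, and steps $i-1$ and $i$ are fresh;
- $\operatorname{supp}w_i\in\operatorname{cell}(T_{i-1},W^{i-1})$;
- this cell covers at most $\alpha^2$ modes.

All other steps are *untied*.

**Lemma A.2.** *The expected number of holding records with $t\ge1$ steps, of which at most $u$ are untied and at least $g$ are stale, is at most $(3\theta)^t(Ct^{\alpha+1})^uD^{-g}$.*

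*Proof.* There are at most $3^t$ ways to label the steps as tied, untied and fresh, or stale. Fix the earlier steps, and note that $|U_{i-1}|\le\alpha t$.

A tied step has at most $sBP$ choices. An untied fresh step has at most $s(n\alpha t)^\alpha P$ choices. In a stale step, $w_i'$ has weight below $\alpha$ or has a mode in $U_{i-1}$. The number of choices is then at most

$$s(n\alpha t)^{\alpha+1}(nD)^{\alpha-1}\le sBP\cdot Ct^{\alpha+1}/D.$$

Multiply these counts together and by the probability $N_0^{-t}$. $\square$

### A.3 From walks to records

The next lemma accounts for all edges that follow linearly from a record.

**Lemma A.3.** *Suppose that steps $q+1,\dots,t$ of a record are fresh. Define*

$$\mathcal F_q=\{T\in\mathcal M:T\subseteq U_q\},\qquad\mathcal F_i=\mathcal F_{i-1}\cup\operatorname{cell}(T_i,W^i)\quad(q<i\le t).$$

*If $\operatorname{supp}w_i\in\mathcal F_{i-1}$ for all $i>q$, then no $W^t$-edge leaves $\mathcal F_t$.*

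*Proof.* Members of $\mathcal F_i$ are subsets of $U_i$. We show by induction that no $W^i$-edge leaves $\mathcal F_i$. For $i=q$ this holds because the vectors of $W^q$ are supported in $U_q$.

Let $i>q$. Take frequencies $w,w'$ with $\operatorname{supp}w\in\mathcal F_i$ and $w'-w\in W^i_j$. Write

$$w'-w=a(w_i'-w_i)+d,\qquad a\in\mathbb F,\quad d\in W_j^{i-1},$$

with $a=0$ if $j\ne j_i$. Since $T_i$ is disjoint from $U_{i-1}$, we have $w'-w=aw_i'$ on $T_i$. There are four cases.

1. *Both supports meet $T_i$.* Then $\operatorname{supp}w$ lies in the new cell, and hence so does $\operatorname{supp}w'$.
2. *Neither support meets $T_i$.* Then $a=0$ and $\operatorname{supp}w\in\mathcal F_{i-1}$, so the induction hypothesis applies.
3. *Only $\operatorname{supp}w'$ meets $T_i$.* Then $a\ne0$, so $w'$ is nonzero on all $\alpha$ modes of $T_i$. Its support is therefore $T_i$, which lies in the cell.
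4. *Only $\operatorname{supp}w$ meets $T_i$.* Again $a\ne0$, and the weight bound forces $w=-aw_i'$. Thus $w'=-aw_i+d$. Since $\operatorname{supp}(-aw_i)\in\mathcal F_{i-1}$, the induction hypothesis gives $\operatorname{supp}w'\in\mathcal F_{i-1}$. $\square$

**Lemma A.4.** *Assume $\mathcal E_1$, and choose $p\ge1$ modes, not necessarily distinct, from the component of $S$. There is a holding record with at most $4p$ untied steps that either has $p$ stale steps or has all the chosen modes in $U_t$.*

*Proof.* Take a walk from $S$ in the aliasing graph that visits an MC containing each chosen mode. Mark one such visit per chosen mode.

While following the walk, we maintain a holding record, of current length $t$, and an index $q\le t$. The first $q$ steps are *frozen* and will never be deleted. We keep three invariants:

- the hypotheses of Lemma A.3 hold;
- all steps after step $q+1$ are tied;
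- the current MC $T$ belongs to $\mathcal F_t$.

Initially $q=t=0$. To *freeze* means to set $q=t$. This preserves the invariants, because $T\subseteq U_t$. We freeze at every marked visit.

Suppose the next edge is given by $(j,w,w')$, with $\operatorname{supp}w=T$. If $w'-w\in W_j^t$, leave the record unchanged. By Lemma A.3, the next MC is still in $\mathcal F_t$.

Otherwise, take the least $i\ge q$ with $T\in\mathcal F_i$. Delete the steps after step $i$ and append $(j,w,w')$. The result is a holding record, since $T\subseteq U_i$ and $w'-w\notin W_j^i$.

If the new step is stale, freeze. The next MC is then a subset of $U_q$, so the invariants hold. If the new step is fresh, the next MC lies in the new cell. In that case, if $i>q$, the minimality of $i$ gives $T\in\operatorname{cell}(T_i,W^i)$, so the new step is tied by Lemma A.1. The invariants hold here too.

Stop at the $p$th stale step or the last marked visit, whichever comes first. The process ends with a freeze, and there are at most $2p$ freezes. They divide the final record into at most $2p$ segments. In each segment, only the first and last steps can be untied. Finally, an MC at a marked visit is contained in $U_q$ from then on. $\square$

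### A.4 The tail bound

Fix an integer $p\ge1$, and consider the holding records with at most $4p$ untied steps. Let $Y$ be the number of them that have $p$ stale steps. Count the $p$-tuples of modes in the component of $S$. By Lemma A.4 and the bound $v(S)\le D$, on $\mathcal E_1$ we have

$$v(S)^p\le D^pY+\sum_{\text{these records}}|U_t|^p.$$

The empty record contributes at most $\alpha^p$. A union bound also gives

$$\Pr(S\text{ is not clean})\le sn^\alpha P/N_0\le\theta.\tag{A1}$$

Applying Lemma A.2, we obtain

$$\begin{aligned}\mathbb E[v(S)^p;\ \mathcal E_1,\ S\text{ not clean}]&\le\alpha^p\theta+\sum_{t\ge1}(3\theta)^t(Ct^{\alpha+1})^{4p}\big(1+(\alpha(t+1))^p\big)\\&\le\theta\,(C_1p)^{C_1p}\end{aligned}$$

for a constant $C_1=C_1(n,\alpha)$. The last step uses $(3\theta)^t\le3\theta e^{-2(t-1)}$ and $t^k\le k!\,e^t$.

Given $u$, set $p=\lfloor(u/e)^{1/C_1}/C_1\rfloor$. If $p\ge1$, Markov's inequality bounds the probability in Proposition 3.3 by $\theta e^{-p}$. If $p=0$, the same bound follows from (A1). Since $\theta=s^2BP/N$, the proposition holds with $\gamma=1/(2C_1)$.

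### A.5 General mode combination ranges

Now let $\mathcal M$ be arbitrary, and define records in the same way. Build one greedily. If the component of $S$ has a mode outside $U_i$, some edge leads from an MC contained in $U_i$ to one that is not. Append that edge. Its relation involves a new mode, so independence is preserved.

Thus $v(S)>\alpha t$ implies that some record of length $t$ holds, and

$$\Pr(v(S)>\alpha t)\le\prod_{i=1}^t\frac{s(n\alpha i)^\alpha P}{N_0}.$$

Put $t_0=\lceil2\log P\rceil$. By (7) with $C_0$ large, each factor with $i\le t_0$ is at most $1/e$. The first factor is $O(P/N)$.

Let $\mathcal E_1$ now be the event that $v(S)\le\alpha t_0$ for all $S$. It fails with probability at most $Pe^{-t_0}\le1/D$. For $1\le t\le t_0$, the product is at most $C(P/N)e^{-t}$. Together with (A1), which holds for every MCR, this completes the proof of Proposition 3.3. $\square$

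## B Conditioning of the blocks

This appendix proves Proposition 3.4.

Let $\mathcal E_2$ be the event that no set $V$ of modes with $1\le|V|\le L$ supports $2|V|$ independent holding relations of weight at most $2\alpha$. Since $N_0\ge D$,

$$\Pr(\mathcal E_2^c)\le\sum_{1\le v\le L}D^v\big(s(nv)^{2\alpha}\big)^{2v}N_0^{-2v}\le\sum_{v\ge1}\Big(\frac{s^2(nL)^{4\alpha}}D\Big)^v=o(1).$$

Assume $\mathcal E_2$, and fix such a set $V$. Say that label $j$ *touches* $m\in V$ if some $d\in\ker A_j$, of weight at most $2\alpha$ and supported in $V$, has $d_m\ne0$. For each $j$, choose a maximal linearly independent set of these vectors. Their supports cover all modes touched by $j$. There are therefore at most $4\alpha|V|$ touching pairs $(j,m)$, which implies:

$$\text{at least half the modes of $V$ are touched by at most $8\alpha$ labels.}\tag{B1}$$

For a coefficient vector $\xi$, put

$$e_j(\xi)=\sum_{h\in\mathbb F^r}\Big|\sum_{w:\,A_jw=h}\xi_w\chi_w(b_j)\Big|^2,\qquad e_J(\xi)=\sum_{j\in J}e_j(\xi).$$

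By (6), $\xi^*\mathbf G\xi=s^{-1}\sum_je_j(\xi)$ whenever $\xi$ is supported in $\Lambda$. Translating all frequencies of $\xi$ by one vector leaves each $e_j$ unchanged.

**Lemma B.1.** *Define $\Gamma_0(v)=\Gamma_a(0)=1$ and, for $a,v\ge1$,*

$$\Gamma_a(v)=5sn^\alpha v^{\alpha+1}\,\Gamma_{a-1}(v)\,\Gamma_a(\lfloor v/2\rfloor).$$

*Assume $\mathcal E_2$. Let $0\le a\le\alpha$, $|V|\le v\le L$ and $|J|\ge8\alpha a+1$. If every $w$ with $\xi_w\neq0$ has weight at most $a$ and support in $V$, then $\|\xi\|^2\le\Gamma_a(v)\,e_J(\xi)$.*

*Proof.* If $a=0$ or $V$ is empty, then $e_j(\xi)=|\xi_0|^2=\|\xi\|^2$ for every $j$. Otherwise we use induction on $a$ and, for fixed $a$, on $v$.

Let $V'$ be the set of modes in (B1). Fix $m\in V'$, and let $\xi^\ell$ be the part of $\xi$ with $w_m=\ell$. If $j$ does not touch $m$, then frequencies of $\xi$ with the same image under $A_j$ have the same $m$th coordinate. Hence

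$$e_j(\xi)=\sum_{\ell\in\mathbb F}e_j(\xi^\ell).$$

At least $8\alpha(a-1)+1$ labels in $J$ do not touch $m$. For $\ell\ne0$, subtracting $\ell$ from the $m$th coordinate reduces the weights in $\xi^\ell$ to at most $a-1$. The induction hypothesis therefore gives

$$\sum_{\ell\ne0}\|\xi^\ell\|^2\le\Gamma_{a-1}(v)\,e_J(\xi).$$

Let $\xi'$ be the part of $\xi$ whose frequencies have support meeting $V'$, and put $\xi''=\xi-\xi'$. Summing over $m\in V'$ gives

$$\|\xi'\|^2\le v\,\Gamma_{a-1}(v)\,e_J(\xi).$$

By Cauchy–Schwarz, $e_j(\xi')\le(nv)^\alpha\|\xi'\|^2$. The frequencies of $\xi''$ are supported in $V\setminus V'$, which has at most $\lfloor v/2\rfloor$ modes. Consequently,

$$\|\xi''\|^2\le\Gamma_a(\lfloor v/2\rfloor)\,e_J(\xi'')\le\Gamma_a(\lfloor v/2\rfloor)\big(2e_J(\xi)+2s(nv)^\alpha\|\xi'\|^2\big).$$

Adding the bounds for $\xi'$ and $\xi''$ proves the lemma. $\square$

The recursion halves $v$ at most $1+\log_2v$ times. Induction on $a$ thus gives $\log\Gamma_a(v)\le C\log^{a+1}(v+2)$. Apply the lemma with $a=\alpha$, all $s=8\alpha^2+1$ labels, and $V$ the set of modes of a component. The corresponding block of $\mathbf G$ has smallest eigenvalue at least $1/(s\Gamma_\alpha(v))$, which proves Proposition 3.4. $\square$

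## C Lower bounds on the risk

This appendix proves Theorem 6.1. Here $\mathbf G$ is the matrix belonging to $\mathcal Y$. It is positive semidefinite with unit diagonal. When $\mathbf\Omega$ is invertible, (5) becomes

$$\mathcal R(\mathcal Y)=\operatorname{tr}\mathbf\Pi^{-1},\qquad\mathbf\Pi=\mathbf\Omega^{-1}+\mathbf G/\tau.$$

We use Cauchy–Schwarz in the form

$$u^*\mathbf\Pi^{-1}u\ge\frac{|u^*\psi|^2}{\psi^*\mathbf\Pi\psi}\qquad(\psi\ne0).\tag{C1}$$

**Part (i).** By continuity of (5), we may assume that $\mathbf\Omega$ is invertible. Choose an orthonormal eigenbasis $(u_i)$ of $\mathbf\Omega$, with eigenvalues $\lambda_i$, such that each vector lies in a single block $S$. The corresponding principal block of $\mathbf G$ has trace at most $(n-1)^\alpha$, so $u_i^*\mathbf Gu_i\le(n-1)^\alpha$. Taking $u=\psi=u_i$ in (C1) and summing gives

$$\mathcal R(\mathcal Y)\ge\sum_i\frac1{\lambda_i^{-1}+(n-1)^\alpha/\tau}\ge(n-1)^{-\alpha}\mathcal R_\circ.$$

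**Part (ii).** We have $\operatorname{tr}\mathbf\Pi^{-1}\ge P^2/\operatorname{tr}\mathbf\Pi$ and $\operatorname{tr}\mathbf\Pi\le P(\lambda^{-1}+N/\sigma^2)$.

**Part (iii).** The cut grid has $P'=\binom D\alpha(n-1)^\alpha\ge cP$ points with exactly $\alpha$ displaced modes. Let $x$ be such a point, displaced along $S$, and let $r_x$ be its multiplicity in $\mathcal Y$.

Let $\psi_x$ be the Fourier coefficient vector of the function $x'\mapsto\prod_{m\in S}\mathbf 1[x'_m=x_m]$. Its entries are $n^{-\alpha}\overline{\chi_w(x)}$ for $\operatorname{supp}w\subseteq S$, and zero otherwise. On the cut grid this function is nonzero only at $x$. Since $\|\psi_x\|\le1$, it follows that

$$\psi_x^*\mathbf\Pi\psi_x\le\lambda^{-1}+r_x/\sigma^2.$$

Let $u_x$ be the part of $\psi_x$ with $\operatorname{supp}w=S$. Then $u_x^*\psi_x\ge n^{-2\alpha}$, and orthogonality of characters gives $\sum_xu_xu_x^*\preceq n^{-\alpha}\mathbf I$. Using (C1), convexity and $\sum_xr_x\le N$, we conclude that

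$$\mathcal R(\mathcal Y)\ge n^\alpha\sum_xu_x^*\mathbf\Pi^{-1}u_x\ge n^{-3\alpha}\sum_x\frac1{\lambda^{-1}+r_x/\sigma^2}\ge\frac{n^{-3\alpha}P'}{\lambda^{-1}+N/(\sigma^2P')}.$$

The bound $P'\ge cP$ finishes the proof. $\square$
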